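\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\kd}{k_{\rm d}}
\newcommand{\ks}{k_{\rm s}}
\newcommand{\ps}{p_{\rm s}}
\newcommand{\gae}{\gamma_{\rm e}}
\newcommand{\hn}{h_{\rm nom}}
\newcommand{\jj}{{\rm j}}
\newcommand{\RR}{\mathbb{R}}

\title{Convergence and Chaos in Safety-Critical Connected Cruise Control with Response Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter lets a connected automated vehicle use an efficient cruise controller and brake harder only when its time headway is at risk.
We show that response lag limits how late the filter can act if a traffic wave is to produce a single steady response.
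For every positive lag, and all plant stable gains whose total speed gain exceeds an explicit value, we construct a sinusoidal wave behind which every safe, memoryless, locally Lipschitz, brake-only filter that acts sufficiently late has a chaotic set of safe motions.
We then locate the onset of chaos for the control barrier function filter of Chen, Orosz, and Molnar, in the model without saturations.
When the nominal and filtered loops share a pole, an explicit integral separates convergence behind all traffic from chaos behind a suitable periodic wave.
For equal barrier slopes and an explicit half-plane of gains, the critical product of slope and lag is $4.591\ldots$ in the limit of small lag.
Common quadratic Lyapunov functions reach at most $2$, and without lag these gains admit every slope.
The chaotic motions avoid the saturations when the standstill margin is small, and also in an example with published vehicle parameters and large slopes.
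We do not prove that they are attracting.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} communication allows a connected automated vehicle (CAV) to react to traffic beyond its line of sight.
{\em Connected cruise control} (CCC)~\cite{zhang} feeds back the speeds of several vehicles ahead, and its gains are commonly selected from the frequency response between the head and the tail of the vehicle chain.
This procedure rests on a property of stable linear systems: each traffic wave produces one steady response, whatever the initial state.

Control barrier functions (CBFs)~\cite{ames} add safety guarantees to such designs, and they were applied to lag-free CCC in~\cite{molnar}.
Chen, Orosz, and Molnar~\cite{chen} included a first-order response lag and proposed {\em safety-critical CCC}, in which a filter built from an extended CBF~\cite{nguyen,xiao} overrides a nominal CCC law when necessary.
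Their simulations show that much of the nominal performance is retained, and they name the nonlinear dynamics of this controller as a topic for future work.
Actuator limits were treated later in~\cite{backstepping}.
The safety guarantee in~\cite{chen} holds for all positive barrier slopes, and larger slopes postpone the intervention.
It thus appears that the filter can be made as unobtrusive as one wishes.

Safety filters are known to create undesired equilibria~\cite{reis}, and their effect on linear loops has recently been studied in detail.
Mestres, Mousavi, and Ames~\cite{mestres} use~\cite{pavlov} to obtain convergence when the two modes of the loop have a common quadratic Lyapunov function, and a related frequency-domain test appears in~\cite{lawan}.
Kiss et al.~\cite{kiss} classify unforced planar loops.
They also compute a chaotic attractor in a three-state example with an unstable nominal loop and unstable zeros, and point out that its mechanism is unavailable when the nominal loop is stable.
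In safety-critical CCC both modes are stable and the loop is forced by traffic.
These works do not determine its response once the quadratic test fails.

This paper makes the following contributions.
\begin{itemize}
\item We prove a lower bound for a whole class of filters.
For any positive lag and plant stable gains with a large enough total speed gain, every safe, memoryless, locally Lipschitz, brake-only filter that acts too late is chaotic behind a suitable sinusoidal wave (Theorem~\ref{th:late}).
The gains simulated in~\cite{chen} are covered.
\item For the filter of~\cite{chen} without saturations, we find the exact boundary between convergence and chaos when its two modes share a pole (Theorem~\ref{th:exact}).
\item Without a shared pole, for equal slopes and a half-plane of gains, we show that the critical product of slope and lag is $4.591\ldots$ in the limit of small lag.
For the same gains, the lag-free filter is convergent for every slope (Theorem~\ref{th:small}).
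\end{itemize}

The mechanism of the first result is grazing, which is familiar from impact oscillators~\cite{nordmark}; chaos in forced piecewise linear oscillators is also classical~\cite{shaw}.
Those analyses start from a given contact law, whereas here the law is arbitrary and the stretching is deduced from safety itself.
The other results use the known worst-case switching law for planar systems~\cite{boscain,margaliot} to build a fold resembling the Lozi map~\cite{lozi}.

Section~\ref{sec:ccc} presents the model, and Section~\ref{sec:wave} describes its response to traffic waves.
Section~\ref{sec:back} recalls two tools.
Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes.
The proofs are in the Appendix.

\section{Connected Cruise Control}
\label{sec:ccc}

We adopt the model of~\cite{chen}.
The CAV, with index $0$, follows ${n\ge0}$ identical human-driven vehicles (HVs) and a head vehicle with index ${n+1}$.
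Distances, speeds and accelerations are denoted by $D_i$, $v_i$ and $a_i$.
The HVs obey ${\dot D_i=v_{i+1}-v_i}$ and:
\begin{equation}
\dot v_i(t+\tau)=A_{\rm h}\big(V_{\rm h}(D_i)-v_i\big)+B_{\rm h}(v_{i+1}-v_i),
\end{equation}
with the right-hand side evaluated at time $t$.
We assume that ${\tau,A_{\rm h},B_{\rm h}>0}$ and that the HVs are plant stable.
The CAV has lag ${\xi>0}$ and an unconstrained input $u_0$:
\begin{equation}
\dot D_0=v_1-v_0,\quad \dot v_0=a_0,\quad \xi\dot a_0=u_0-a_0 .
\end{equation}
Its nominal controller is:
\begin{equation}
\kd=A\big(V(D_0)-v_0\big)+\sum_{k=1}^{n+1}B_k\big(W(v_k)-v_0\big),
\end{equation}
where ${A>0}$ and ${B_k\ge0}$.
Missing links have ${B_k=0}$, and ${B=\sum_kB_k}$ is the total speed gain.
The policies are ${V(D)=\min\{\kappa(D-D_{\rm st}),v_{\max}\}}$ and ${W(v)=\min\{v,v_{\max}\}}$, and $V_{\rm h}$ has gradient ${\kappa_{\rm h}>0}$ in place of ${\kappa>0}$.

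Safety means ${h\ge0}$, where:
\begin{equation}
h=\kappa(D_0-D_{\rm sf})-v_0 .
\end{equation}
As in the case studies of~\cite{chen}, $h$ and $V$ have the same gradient.
In uniform flow, $h$ equals the {\em margin} ${m=\kappa(D_{\rm st}-D_{\rm sf})>0}$.
Safety-critical CCC with slopes ${\gamma,\gae>0}$ is:
\begin{align}
\begin{split}
u_0&=\min\{\kd,\ks\},\\
\ks&=(1-\xi\kappa)a_0+\xi\kappa a_1+\xi(\gamma+\gae)\dot h+\xi\gamma\gae h,
\end{split}
\label{eq:filter}
\end{align}
where ${\dot h=\kappa(v_1-v_0)-a_0}$.
With ${\partial={\rm d}/{\rm d}t}$, it enforces:
\begin{equation}
\ks-u_0=\xi(\partial+\gamma)(\partial+\gae)h\ge0,
\label{eq:cbf}
\end{equation}
so the set where ${h\ge0}$ and ${\dot h+\gamma h\ge0}$ is forward invariant.
The {\em lag-free filter}~\cite{molnar} has ${a_0=u_0=\min\{\kd,\ks\}}$ with ${\ks=\kappa(v_1-v_0)+\gamma h}$.

We work with the {\em affine model}, obtained by removing the saturation at $v_{\max}$ from all policies.
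A motion is {\em unsaturated} if all speeds and range policy values stay in a compact subset of $(0,v_{\max})$.
Such a motion also solves the original model.

\section{Response to Traffic Waves}
\label{sec:wave}

A {\em traffic wave} of period $P$ is a motion in which $v_{n+1}$ is a $P$-periodic trigonometric polynomial with a fixed mean ${v^*\in(0,v_{\max})}$, and the HVs are in periodic steady state.
The nominal and filtered modes have characteristic polynomials:
\begin{align}
\begin{split}
p(s)&=\xi s^3+s^2+(A+B)s+A\kappa,\\
\ps(s)&=\xi(s+\kappa)(s+\gamma)(s+\gae).
\end{split}
\end{align}
We always assume plant stability, that is, ${A+B>\xi A\kappa}$.
The transfer function of one HV, and the nominal transfer functions from $v_{n+1}$ to $v_0$ and to $h$, are:
\begin{align}
T(s)&=\frac{B_{\rm h}s+A_{\rm h}\kappa_{\rm h}}{s^2{\rm e}^{s\tau}+(A_{\rm h}+B_{\rm h})s+A_{\rm h}\kappa_{\rm h}},\nonumber\\
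G(s)&=\frac{A\kappa T(s)^n+s\sum_kB_kT(s)^{n+1-k}}{p(s)},\label{eq:tf}\\
H(s)&=\frac{\kappa T(s)^n-(s+\kappa)G(s)}{s}.\nonumber
\end{align}
The meromorphic function $H$ is not identically zero, so its zeros are isolated.
Indeed, ${H\equiv0}$ would give ${\kappa p=(s+\kappa)(A\kappa+s\sum_kB_kT^{1-k})}$.
Since $1/T$ grows exponentially as ${s\to+\infty}$, this forces ${B_k=0}$ for ${k\ge2}$, and then the two sides have different degrees.

Let $D_{\rm nom}$ and $\hn$ belong to the periodic response of the nominal CCC; the mean of $\hn$ is $m$.
Write ${u_0=\kd-w}$ and ${e=D_0-D_{\rm nom}}$.
Then ${p(\partial)e=w}$ and ${h=\hn+\kappa e+\dot e}$.
In terms of ${X=(e,\dot e,\ddot e)}$:
\begin{equation}
\dot X=FX+bw,\qquad h=\hn(t)+cX,
\label{eq:state}
\end{equation}
where $F$ is the companion matrix of $p/\xi$, ${b=(0,0,1/\xi)^\top}$, and ${c=(\kappa,1,0)}$.
The lag is reflected in the identity ${cb=0}$.
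For the filter~\eqref{eq:filter}, identity~\eqref{eq:cbf} gives:
\begin{align}
p(\partial)e&=\big[\beta(t)-(\ps-p)(\partial)e\big]_+,\label{eq:loop}\\
\beta&=-\xi(\partial+\gamma)(\partial+\gae)\hn,\label{eq:bias}
\end{align}
where ${[x]_+=\max\{x,0\}}$.
These equations also hold for aperiodic traffic, with any nominal solution as the reference.

\begin{definition}
The closed loop is {\em convergent} if, for every motion of the vehicles ahead with continuous accelerations, the difference between any two solutions tends to zero.
\end{definition}

\begin{definition}
\label{def:chaos}
The closed loop is {\em chaotic} behind a wave of period $P$ if there exist a time $t_0$, disjoint compact sets $\mathcal K_0,\mathcal K_1$, and a bounded family of safe solutions on $\RR$ with the following property.
For every sequence ${(i_l)\in\{0,1\}^{\mathbb Z}}$ without two consecutive zeros, some member satisfies ${X(t_0+lP)\in\mathcal K_{i_l}}$ for all $l$.
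This member can be chosen $NP$-periodic if the sequence is $N$-periodic.
\end{definition}

A chaotic loop has subharmonic responses of every order and uncountably many aperiodic responses to one and the same wave.
Counting the admissible words shows that its period map has topological entropy at least ${\ln\frac{1+\sqrt5}{2}}$.
In particular, it is not convergent.

\section{Background on Covering and Switching}
\label{sec:back}

The first tool is a case of the theorem on covering relations.

\begin{lemma}[cf.~\cite{zg}]
\label{lem:cover}
Let $\mathcal C$ be a nonempty compact convex set in a Euclidean space, and let ${I_1,I_2\subseteq I}$ be nondegenerate compact intervals.
For ${i=1,2}$, let ${g_i:I_i\times\mathcal C\to\RR\times\mathcal C}$ be continuous.
Suppose that its first component lies strictly below $I$ on one end face of ${I_i\times\mathcal C}$ and strictly above $I$ on the other.
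Then, for every ${(i_l)\in\{1,2\}^{\mathbb Z}}$, there are points ${Z_l\in I_{i_l}\times\mathcal C}$ with ${Z_{l+1}=g_{i_l}(Z_l)}$.
They can be chosen $N$-periodic if $(i_l)$ is $N$-periodic.
\end{lemma}

The second tool concerns two quadratics ${q_i(s)=s^2+d_is+\sigma_i}$, ${i=0,1}$, with positive coefficients and companion matrices $F_i$.
For measurable ${\alpha(t)\in[0,1]}$, consider:
\begin{equation}
(1-\alpha)\,q_0(\partial)z+\alpha\, q_1(\partial)z=0 .
\label{eq:switch}
\end{equation}
Let ${q_*(y)=\max_iq_i(y)}$ for ${y<0}$ and ${q_*(y)=\min_iq_i(y)}$ for ${y\ge0}$.
Define the {\em half-turn gain} by ${R=0}$ if $q_*$ has a real zero, and otherwise by:
\begin{equation}
\ln R=\int_0^\infty\Big(\frac{y}{q_*(y)}-\frac{y}{q_*(-y)}\Big)\,{\rm d}y .
\label{eq:R}
\end{equation}

\begin{lemma}[cf.~\cite{boscain,margaliot}]
\label{lem:switch}
(i) If ${R<1}$, then ${(z,\dot z)\to0}$ for every solution of~\eqref{eq:switch}.
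(ii) If ${\sigma_0=\sigma_1}$, then ${R<1}$.
(iii) Let ${R>0}$ and ${\sigma_0\ne\sigma_1}$, and label the modes ${\rm I},{\rm II}$ so that ${\sigma_{\rm I}>\sigma_{\rm II}}$.
Then there are ${t_{\rm I},t_{\rm II}>0}$ such that:
\begin{equation}
L={\rm e}^{F_{\rm II}t_{\rm II}}{\rm e}^{F_{\rm I}t_{\rm I}}={\rm diag}(-R,-R'),\quad 0<RR'<1 .
\label{eq:L}
\end{equation}
\end{lemma}

Both lemmas are known in substance.
Appendix~\ref{app:lemmas} proves them in the forms used here.

\section{Limits of Safety-critical CCC}
\label{sec:main}

We first treat arbitrary filters that act late, and then determine how far the filter~\eqref{eq:filter} can be pushed.

\subsection{Late Filters}

Behind a given wave, a memoryless function of the states of all vehicles is a periodic function $w(t,X)$.
Fix any ${r>0}$, and call ${|X|\le r}$ the {\em tube} around the nominal response.

\begin{definition}
\label{def:late}
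An {\em $\varepsilon$-late filter} is an input ${u_0=\kd-w(t,X)}$, with $w$ continuous, $P$-periodic in $t$ and locally Lipschitz in $X$, that satisfies the following within the tube:
\begin{itemize}
\item[(a)] it only adds braking: ${w\ge0}$;
\item[(b)] it is safe: no solution passes from ${h\ge m}$ to ${h<0}$;
\item[(c)] it acts late: ${w=0}$ whenever ${h\ge\varepsilon}$.
\end{itemize}
\end{definition}

The filter need not come from a CBF, and neither its size nor its Lipschitz constant is restricted.
Let ${\varphi(t)=c\,{\rm e}^{Ft}b}$ be the impulse response of ${(s+\kappa)/p(s)}$.
Set ${M={\rm e}^{FP}}$ and ${\omega=2\pi/P}$.
We call $P$ {\em admissible} if ${H(\jj\omega)\ne0}$ and, for some ${K>0}$ and some norm with ${|cX|\le\|X\|}$:
\begin{equation}
K\|M\|\le\tfrac1{20},\qquad \|M^Nb\|\le K\varphi(NP),\quad N=1,2 .
\label{eq:adm}
\end{equation}

\begin{theorem}
\label{th:late}
Consider the affine model with ${\xi>0}$ and plant stable gains.
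\begin{itemize}
\item[(i)] If ${B>\kappa-\xi\kappa^2}$, arbitrarily large admissible periods exist.
\item[(ii)] For every admissible $P$ there is ${\mu_0>0}$ such that, for ${0<\mu\le\mu_0}$, every $(\mu/4)$-late filter is chaotic behind the sinusoidal wave of period $P$ and amplitude ${(m+\mu)/|H(\jj\omega)|}$.
\end{itemize}
In (ii), the filter intervenes in period $l$ exactly when ${i_l=1}$.
If the nominal motion with ${\mu=0}$ is unsaturated, as it is for small $m$, then $\mu_0$ can be chosen so that the chaotic motions are unsaturated.
\end{theorem}

The proof is in Appendix~\ref{app:late}.
Here $\mu$ is the depth by which the nominal CCC would violate safety.
Thus, behind the wave with ${\mu=\mu_0}$, a convergent filter satisfying the other conditions of Definition~\ref{def:late} must brake at some state where ${h\ge\mu_0/4}$.
The constant $\mu_0$ does not depend on the filter.

\begin{corollary}
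\label{cor:cbf}
Behind each wave in Theorem~\ref{th:late}(ii), safety-critical CCC~\eqref{eq:filter} is chaotic whenever $\min\{\gamma,\gae\}$ is sufficiently large.
\end{corollary}

As an example, take the parameters of~\cite[Table~I]{chen} in SI units:
${\kappa=\kappa_{\rm h}=0.6}$, ${(A_{\rm h},B_{\rm h},\tau)=(0.1,0.6,0.9)}$, ${m=2.4}$ and ${v_{\max}=30}$.
Use the head-to-tail string stable design called Q there, with ${n=1}$, ${\xi=0.2}$ and ${(A,B_1,B_2)=(0.6,0.53,0.5)}$.
The roots of $p$ are approximately $-0.260$ and ${-2.37\pm1.14\jj}$.
The residue of ${(s+\kappa)/p}$ is about $0.295$ at the real root and has modulus below $2$ at the others.
Let ${\|X\|=\sum_i|cE_iX|}$, where $E_i$ are the spectral projections of $F$.
For ${P=4\pi}$ we get ${\|M\|<0.04}$, and~\eqref{eq:adm} holds with ${K=1.01}$.
At ${s=0.5\jj}$, formulas~\eqref{eq:tf} give:
\begin{equation*}
T\approx0.731-0.749\jj,\quad G\approx0.296-0.543\jj,\quad |H|\approx0.543 .
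\end{equation*}
The critical amplitude is therefore ${m/|H|\approx4.4\,{\rm m/s}}$.
With ${v^*=15\,{\rm m/s}}$, all nominal speeds and range policy values lie between $10$ and $20\,{\rm m/s}$, and all nominal accelerations are below $2.4\,{\rm m/s^2}$ in magnitude.
Hence, for sufficiently large slopes, the original model is chaotic behind a wave with a period of about $12.6\,{\rm s}$ and slightly more than the critical amplitude.
We make no such claim for this design with the slopes ${\gamma=\gae=1}$ used in~\cite{chen}.

\subsection{Critical Barrier Slopes}

The onset of chaos can be computed exactly when $p$ and $\ps$ share a root.
This happens for all slopes if ${B=\kappa-\xi\kappa^2}$, the total speed gain at the center of the safety charts in~\cite{chen}.
It also happens for arbitrary gains if one slope is matched to a real nominal pole.

\begin{theorem}
\label{th:exact}
Consider the affine model with ${\xi>0}$, plant stable gains and the filter~\eqref{eq:filter}.
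Suppose that ${p=\xi(s+\nu)q_0}$ and ${\ps=\xi(s+\nu)q_1}$, and let $R$ be the half-turn gain of $q_0,q_1$.
\begin{itemize}
\item[(i)] If ${R<1}$, the closed loop is convergent.
\item[(ii)] If ${R>1}$, it is chaotic behind some traffic wave, with unsaturated motions if $m$ is sufficiently small.
\end{itemize}
\end{theorem}

For small lag, the shared root is not needed.
Define:
\begin{equation}
R_0(\theta)=(\theta-1)\,{\rm e}^{-\theta/(\theta-1)},\qquad\theta>1 .
\end{equation}
This function is increasing and equals $1$ at ${\theta_{\rm cr}=4.591\ldots}$

\begin{theorem}
\label{th:small}
Consider the affine model with fixed gains satisfying ${A+2B>2\kappa}$.
In (i) and (ii), fix ${\theta>0}$ and use the filter~\eqref{eq:filter} with ${\gamma=\gae=\theta/\xi}$.
\begin{itemize}
\item[(i)] If ${\theta<\theta_{\rm cr}}$, the closed loop is convergent for all sufficiently small ${\xi>0}$.
\item[(ii)] If ${\theta>\theta_{\rm cr}}$, then for each sufficiently small ${\xi>0}$ it is chaotic behind some traffic wave, with unsaturated motions if $m$ is sufficiently small (depending on $\xi$).
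\item[(iii)] The lag-free filter is convergent for every ${\gamma>0}$.
\end{itemize}
\end{theorem}

Appendices~\ref{app:exact} and~\ref{app:small} contain the proofs.
Part (iii) shows that the lag is essential in Theorem~\ref{th:late}.
If ${B\ge\kappa}$, the lag-free filter stays convergent however late it acts, while Theorem~\ref{th:late} applies at every positive lag that preserves plant stability.

\begin{remark}
A common quadratic Lyapunov function for the two modes, as used in~\cite{mestres}, requires ${{\rm Re}\,(\ps/p)>0}$ on the imaginary axis~\cite{shorten}.
In the setting of Theorem~\ref{th:small}:
\begin{equation*}
\lim_{\xi\to0}{\rm Re}\,\frac{\ps(\jj y/\xi)}{p(\jj y/\xi)}=\frac{y^2+2\theta-\theta^2}{1+y^2},\qquad y>0 .
\end{equation*}
That test therefore fails for ${\theta>2}$ and small $\xi$.
Theorem~\ref{th:small} more than doubles the range and shows that no method can extend it past $\theta_{\rm cr}$.
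\end{remark}

\begin{remark}
Chaos does not require large slopes if the lag is large.
Let ${B=\kappa-\xi\kappa^2>0}$, ${\gamma=\gae}$ and ${\theta=\gamma\xi/(1-\xi\kappa)>1}$.
After a rescaling of time, which does not change $R$, we have ${q_1=(s+\theta)^2}$ and ${q_0\to s^2+s}$ as ${A\to0}$.
Dominated convergence in~\eqref{eq:R}, with the limiting integral split at ${y=\theta^2/(2\theta-1)}$, gives ${R\to R_0(\theta)}$.
So Theorem~\ref{th:exact}(ii) applies for small $A$ whenever:
\begin{equation}
\frac{1}{\kappa+\gamma/\theta_{\rm cr}}<\xi<\frac1\kappa .
\end{equation}
For ${\kappa=0.6}$ and ${\gamma=1}$, the lower bound is about $1.22\,{\rm s}$.
\end{remark}

\begin{remark}
A convergent tuning always exists.
If $-\lambda$ is a real root of $p$, the slopes ${\gamma=\lambda}$ and ${\gae=A/(\xi\lambda)}$ give ${q_0(0)=q_1(0)}$.
Lemma~\ref{lem:switch}(ii) and Theorem~\ref{th:exact}(i) then apply.
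\end{remark}

\section{Conclusions}
\label{sec:concl}

We showed that, for a broad range of CCC gains, response lag prevents a memoryless brake-only filter from being safe, arbitrarily late and convergent at once.
For the extended CBF filter without saturations, we located the boundary between convergence and chaos when the two modes share a pole, and, for equal slopes and ${A+2B>2\kappa}$, in the limit of small lag.

The results have three limitations.
The chaotic sets are not shown to be attracting, so they may appear in simulations only as irregular transients.
The motions in Theorem~\ref{th:late} differ from one another by $O(\mu)$, and $\mu_0$ was not optimized.
Finally, the waves that attain the sharp thresholds are tailored to the controller, and in Theorem~\ref{th:small} their period is proportional to the lag.
The exact threshold for general gains at a fixed lag remains open.

\section*{Appendix}

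\subsection{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:switch}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
First let $(i_l)$ be $N$-periodic, and take indices modulo $N$.
Write ${Z_l=(x_l,Y_l)}$ and ${g_{i_l}(Z_l)=(x_l^+,Y_l^+)}$.
Let ${\epsilon_l=1}$ if $g_{i_l}$ maps the right face above $I$, and ${\epsilon_l=-1}$ otherwise.
Replace each $Y_l$ by $Y_{l-1}^+$, and each $x_l$ by the point of $I_{i_l}$ nearest to ${x_l-\epsilon_l(x_l^+-x_{l+1})}$.
This is a continuous self-map of ${\prod_l(I_{i_l}\times\mathcal C)}$, so it has a fixed point by Brouwer's theorem.
An endpoint $x_l$ is moved inward, so at the fixed point every $x_l$ is interior.
Hence ${x_l^+=x_{l+1}}$ and ${Y_l^+=Y_{l+1}}$.
For a general sequence, repeat longer and longer central blocks periodically and take a diagonal subsequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Write~\eqref{eq:switch} as ${\ddot z+d(t)\dot z+\sigma(t)z=0}$.
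The coefficients lie between positive constants, so ${z\to0}$ implies ${\dot z\to0}$.
For a nonzero solution, the zeros of $\dot z$ are isolated.

(i) Suppose that $\dot z$ has finitely many zeros.
Then $z$ is eventually monotone and, say, positive.
If $z$ did not tend to zero, ${\ddot z+d(t)\dot z}$ would eventually stay below a negative constant.
This gives ${\limsup\dot z<0}$, which contradicts ${z>0}$.

Now suppose that $\dot z$ has infinitely many zeros.
The ratio ${y=\dot z/z}$ satisfies ${\dot y=-q_\alpha(y)}$, where ${q_\alpha=(1-\alpha)q_0+\alpha q_1}$, so it crosses zero only downward.
Between consecutive zeros of $\dot z$, it therefore travels from $0$ to $-\infty$ and then from $+\infty$ to $0$.
Since ${\dot y\ge-q_*(y)}$ for ${y<0}$, this is possible only if ${q_*>0}$.
On both parts of the journey:
\begin{equation}
\frac{\rm d}{{\rm d}t}\Big(\ln|z|+\int_0^y\frac{x\,{\rm d}x}{q_*(x)}\Big)=y\Big(1-\frac{q_\alpha(y)}{q_*(y)}\Big)\le0 .
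\label{eq:mono}
\end{equation}
As ${y\to\pm\infty}$, the differentiated expression equals ${\ln|\dot z|+C_\pm+o(1)}$, where ${C_+-C_-=\ln R}$.
Thus each extremum of $z$ is at most $R$ times the previous one in magnitude, and ${z\to0}$.

(ii) Here $q_*$ is the quadratic with the smaller $d_i$.
Either it has a real zero, or the integrand in~\eqref{eq:R} is negative.

(iii) The function ${q_{\rm I}-q_{\rm II}}$ is affine and positive at $0$.
Along the journey above, $q_*$ therefore equals $q_{\rm I}$ until $y$ reaches the zero of this function (taken as $\infty$ if it is constant), and $q_{\rm II}$ afterwards.
Following the modes in this order takes finite times $t_{\rm I},t_{\rm II}$ and gives equality in~\eqref{eq:mono}.
Hence ${L(1,0)^\top=(-R,0)^\top}$.
The two vector fields agree at the switching point, so $L$ maps the initial velocity $(0,-\sigma_{\rm I})^\top$ to the final velocity $(0,R\sigma_{\rm II})^\top$.
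Thus $L$ is diagonal, and ${0<\det L<1}$ by Liouville's formula.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:late} and Corollary~\ref{cor:cbf}}
\label{app:late}

\begin{proof}[Proof of Theorem~\ref{th:late}(i)]
Fix a norm with ${|cX|\le\|X\|}$.
We have ${\|M\|\to0}$ as ${P\to\infty}$, and ${H(\jj\omega)\ne0}$ for all large $P$.
It suffices to find ${C>0}$ and arbitrarily large $P$ with ${\varphi(NP)\ge C\|M^N\|}$ for ${N=1,2}$.
Since ${p(-\kappa)=-\kappa(B-\kappa+\xi\kappa^2)<0}$, the largest real root $-\lambda$ of $p$ lies in $(-\kappa,0)$.

If all roots are real and $-\lambda$ has multiplicity ${d+1}$, then ${\varphi(t)\sim C_1t^d{\rm e}^{-\lambda t}}$ with ${C_1>0}$, while ${\|{\rm e}^{Ft}\|=O(t^d{\rm e}^{-\lambda t})}$.
All large $P$ work.

Otherwise the other roots are ${-\lambda_2\pm\jj\Omega}$, and:
\begin{equation*}
\varphi(t)=C_1{\rm e}^{-\lambda t}+C_2{\rm e}^{-\lambda_2t}\cos(\Omega t+\vartheta),\quad C_1,C_2>0,
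\end{equation*}
while ${\|{\rm e}^{Ft}\|=O({\rm e}^{-\lambda t}+{\rm e}^{-\lambda_2t})}$.
Choose ${x\in(-\pi/2,\pi/2)}$ with ${\cos(2x-\vartheta)>0}$.
If ${\Omega P+\vartheta\equiv x}$ modulo $2\pi$, the cosine takes fixed positive values at ${t=P}$ and ${t=2P}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:late}(ii)]
Shift time so that:
\begin{equation*}
\hn(t)=m-(m+\mu)\cos\omega t .
\end{equation*}
Let ${Z=X/\mu}$, and call the intervals ${[lP-\delta,lP+\delta]}$ {\em windows}, where ${0<\delta<P/4}$ is chosen below.
Set ${U_N=M^Nb/\varphi(NP)}$.
By~\eqref{eq:adm}, ${cU_N=1}$, ${1\le\|U_N\|\le K}$, and:
\begin{equation}
0<\varphi(2P)\le\|M\|\,\|Mb\|\le\varphi(P)/20 .
\label{eq:ratio}
\end{equation}
Use the coordinates ${Z=xU_1+Y}$, with ${x=cZ}$ and ${cY=0}$.
Let ${\mathcal Q=I\times\mathcal C}$, where ${I=[\frac12,\frac32]}$ and ${\mathcal C=\{Y\in\ker c:\|Y\|\le7K\}}$.
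On $\mathcal Q$ we have ${\|Z\|\le8.5K}$, and so:
\begin{equation}
\|MZ\|\le0.425,\qquad\|M^2Z\|\le0.022 .
\label{eq:small}
\end{equation}

{\em Step 1: auxiliary motions with limited braking.}
For ${N\in\{1,2\}}$, start from ${Z(-\delta)=Z_0\in\mathcal Q}$ and ${J(-\delta)=0}$.
On $[-\delta,\delta]$, solve:
\begin{equation*}
\dot Z=FZ+\frac{b\,\dot J}{\varphi(NP)},\qquad
\dot J=\frac{\varphi(NP)}{\mu}\,\chi(J)\,w(t,\mu Z),
\end{equation*}
where ${\chi(J)=\min\{1,[3-J]_+\}}$.
Continue by ${\dot Z=FZ}$ forward to ${NP-\delta}$ and backward to $-P/2$.
Define ${g_N(Z_0)=Z(NP-\delta)}$ and ${\bar J=J(\delta)}$.

Within the tube, $J$ is nondecreasing by (a) and never exceeds $3$.
Variation of constants then gives ${\|Z(t)\|\le\bar Z}$, with $\bar Z$ independent of $\delta$, $\mu$ and the filter.
For small $\mu$, the motion thus stays inside the tube, and $g_N$ is well defined and continuous.
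If ${\bar J\le2}$, the cutoff $\chi$ has no effect.

Because ${cb=0}$, we have ${c\dot Z=cFZ}$, however hard the filter brakes.
By this and variation of constants, we can fix $\delta$, independently of $\mu$ and the filter, so that $cZ$ varies by at most $\frac14$ within each window and:
\begin{gather}
\|g_N(Z_0)-M^NZ_0-\bar JU_N\|\le0.01,\label{eq:gN}\\
cZ(P-\delta)\ge cMZ_0+\bar J\,\frac{\varphi(P)}{\varphi(NP)}-0.01 .\label{eq:mid}
\end{gather}
Outside the windows, ${h\ge m(1-\cos\omega\delta)-\mu(1+\bar Z)}$.
Choose $\mu_0$ so that, for ${\mu\le\mu_0}$, this bound is at least $\mu/4$, the motions stay inside the tube, and ${h(-P/2)\ge m}$.
By (c), the auxiliary motions solve the true closed loop outside the windows.

{\em Step 2: covering.}
By~\eqref{eq:small} and~\eqref{eq:gN}:
\begin{equation}
|c\,g_N(Z_0)-\bar J|\le0.435,
\label{eq:xJ}
\end{equation}
and the $Y$-component of $g_N(Z_0)$ has norm at most ${0.435(1+K)+3\|U_N-U_1\|<7K}$.
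So $g_N$ maps $\mathcal Q$ into ${\RR\times\mathcal C}$.

If ${cZ_0=\frac32}$, then ${h\ge-\mu+\frac54\mu}$ on $[-\delta,\delta]$.
By (c), ${\bar J=0}$, and~\eqref{eq:xJ} gives ${c\,g_N(Z_0)<\frac12}$.

If ${cZ_0=\frac12}$, then ${h(0)\le-\mu+\frac34\mu<0}$.
Were ${\bar J\le2}$, the motion on $[-P/2,0]$ would be a true solution in the tube that passes from ${h\ge m}$ to ${h<0}$.
This contradicts (b).
Hence ${\bar J>2}$, and~\eqref{eq:xJ} gives ${c\,g_N(Z_0)>\frac32}$.

Lemma~\ref{lem:cover} applies with ${I_1=I_2=I}$.
For every sequence of gaps ${N_l\in\{1,2\}}$, it yields points ${Z_l\in\mathcal Q}$ with ${Z_{l+1}=g_{N_l}(Z_l)}$.

{\em Step 3: these motions are true solutions.}
Since ${cZ_{l+1}\in I}$, inequality~\eqref{eq:xJ} gives ${0<\bar J<2}$ at each step.
Thus the filter intervenes and the cutoff has no effect.
If ${N_l=2}$, then~\eqref{eq:small} and~\eqref{eq:gN} give ${\bar J\ge0.46}$, so~\eqref{eq:ratio} and~\eqref{eq:mid} give ${cZ(P-\delta)>8}$.
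Hence ${h>\mu/4}$ throughout the skipped window, and the filter is indeed inactive there.

The concatenated motions therefore solve the closed loop on $\RR$.
They stay in the tube and have ${h\ge m}$ half a period before each window center once ${\mu_0\bar Z\le m}$, so they are safe by (b).
Sequences of gaps correspond to binary sequences without consecutive zeros.
Definition~\ref{def:chaos} holds with ${t_0=-\delta}$, ${\mathcal K_1=\mu\mathcal Q}$ and ${\mathcal K_0=\mu\{Z:\|Z\|\le\bar Z,\ cZ\ge8\}}$.
Finally, these motions lie within $O(\mu)$ of the nominal motion with ${\mu=0}$, whose fluctuations are proportional to $m$.
This proves the claim about saturation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cbf}]
Condition (a) is immediate.
In the tube, $\kd$, $a_0$, $a_1$ and $\dot h$ are bounded independently of the slopes.
Hence ${\ks-\kd\ge\xi\gamma\gae h-C(1+\gamma+\gae)}$ for a constant $C$, which gives (c) with ${\varepsilon=\mu/4}$ when both slopes are large.
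For large $\gamma$, ${h\ge m}$ implies ${\dot h+\gamma h\ge0}$ in the tube, so~\eqref{eq:cbf} gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}
\label{app:exact}

We first show that traffic can realize a prescribed pattern of filter activity.
For piecewise continuous $\beta_0$ and $f$, consider:
\begin{equation}
p(\partial)e=\big[\beta_0+f-(\ps-p)(\partial)e\big]_+-[\beta_0]_+ .
\label{eq:dev}
\end{equation}

\begin{lemma}
\label{lem:real}
Let $\Pi$ be the solution map of~\eqref{eq:dev} over a finite time interval.
Suppose that, in some linear coordinates and for some compact convex $\mathcal C$:
\begin{gather}
\begin{gathered}
\Pi([-1,1]\times\mathcal C)\subset\RR\times{\rm int}\,\mathcal C,\\
\Pi_1<-1\ \text{on}\ \{0\}\times\mathcal C,\quad\Pi_1>1\ \text{on}\ \{\pm1\}\times\mathcal C .
\end{gathered}
\label{eq:horse}
\end{gather}
Then the closed loop with the filter~\eqref{eq:filter} is chaotic behind some traffic wave, with unsaturated motions if $m$ is sufficiently small.
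\end{lemma}

\begin{proof}
Conditions~\eqref{eq:horse} persist under uniformly small changes of $\Pi$.
Append a short interval on which ${f=0}$ and $\beta_0$ is so negative that the solutions from the box follow the nominal flow.
Choose its length so that~\eqref{eq:horse} persists and the total duration $P$ satisfies ${H(2\pi\jj l/P)\ne0}$ for all integers ${l\ne0}$.
The latter requirement excludes only countably many lengths.
Extend $\beta_0$ and $f$ periodically.

Let $e_{\rm r}$ be the periodic solution of ${p(\partial)e_{\rm r}=[\beta_0]_+}$, and set:
\begin{equation*}
\beta=\beta_0+f+(\ps-p)(\partial)e_{\rm r}.
\end{equation*}
Adding $e_{\rm r}$ to a solution of~\eqref{eq:dev} gives a solution of~\eqref{eq:loop}.
So the period map of~\eqref{eq:loop} satisfies~\eqref{eq:horse} in translated coordinates.
Lowering $\beta_0$ further on the appended interval changes neither $e_{\rm r}$ nor this map on the box, and it makes the mean of $\beta$ negative.
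By Gronwall's inequality, \eqref{eq:horse} persists when $\beta$ is replaced by a trigonometric polynomial with the same mean that is close to it in $L^1$.

By compactness, ${\Pi_1<-1}$ on ${[-\delta,\delta]\times\mathcal C}$ for some ${\delta>0}$.
Lemma~\ref{lem:cover}, with the disjoint intervals $[-1,-\delta]$ and $[\delta,1]$, gives a bounded family of solutions with all itineraries, periodic when the itinerary is.

Equation~\eqref{eq:loop} is positively homogeneous in $(\beta,e)$.
Scale both so that the mean of $\beta$ is $-\xi\gamma\gae m$.
Then~\eqref{eq:bias} determines a trigonometric polynomial $\hn$ with mean $m$.
Dividing its harmonics by the nonzero values of $H$ gives the harmonics of $v_{n+1}$.
All fluctuations are proportional to $m$, so the motions are unsaturated for small $m$.
Finally, a solution of~\eqref{eq:cbf} that is bounded on $\RR$ satisfies ${\dot h+\gamma h\ge0}$ and ${h\ge0}$, as one sees by integrating twice from $-\infty$.
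The motions are therefore safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
(i) The difference quotients of $[\,\cdot\,]_+$ lie in $[0,1]$.
So the difference $e$ between two solutions of~\eqref{eq:loop} satisfies:
\begin{equation}
(1-\alpha)\,p(\partial)e+\alpha\,\ps(\partial)e=0
\label{eq:diff}
\end{equation}
for some measurable ${\alpha(t)\in[0,1]}$.
Then ${z=\dot e+\nu e}$ solves~\eqref{eq:switch}, and ${(z,\dot z)\to0}$ by Lemma~\ref{lem:switch}(i).
Since ${\nu>0}$, also ${(e,\dot e,\ddot e)\to0}$.

(ii) With ${z=\dot e+\nu e}$, and a positive factor absorbed into $\beta_0$ and $f$, equation~\eqref{eq:dev} becomes:
\begin{equation}
q_0(\partial)z=\big[\beta_0+f-(q_1-q_0)(\partial)z\big]_+-[\beta_0]_+ .
\label{eq:planar}
\end{equation}
For a bounded set of initial states and a finite time, a very negative $\beta_0$ yields ${q_0(\partial)z=0}$, and a very positive $\beta_0$ yields ${q_1(\partial)z=f}$.
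By Lemma~\ref{lem:switch}(ii), ${\sigma_0\ne\sigma_1}$, so we can realize any positive power of the map $L$ in~\eqref{eq:L}.
By controllability, a continuous $f$ acting during one phase of mode $1$ adds any desired translation to the result.

To obtain a fold, take ${\beta_0=f=0}$.
Then ${\ddot z=\max_i(-d_i\dot z-\sigma_iz)}$, so ${y=\dot z/z}$ satisfies:
\begin{equation*}
\dot y=-\max_iq_i(y)\ \text{ if }z<0,\qquad\dot y=-\min_iq_i(y)\ \text{ if }z>0 .
\end{equation*}
The solution from ${(z,\dot z)=(-1,0)}$ changes sign at the finite time ${\int_{-\infty}^0{\rm d}y/\max_iq_i(y)}$.
Since ${q_0(0)\ne q_1(0)}$, the solution from $(1,0)$ reaches zero strictly later or never.
Stop at a time in between, and call the solution map $\Phi$.
Then ${\Phi(0,0)=0}$ and ${\Phi_1(\pm1,0)>0}$.
Let ${\Lambda\ge1}$ be a Lipschitz constant of $\Phi$ in the maximum norm.

Concatenating these phases realizes the map:
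\begin{equation}
\Pi(z,\dot z)=L^{2N}\Phi(z,\dot z)-(2,0)^\top
\label{eq:lozi}
\end{equation}
on ${[-1,1]\times[-\varrho,\varrho]}$, where ${\varrho=1/(2\Lambda R^{2N})}$.
Since ${R>1}$ and ${RR'<1}$, for large $N$ we have:
\begin{align}
\begin{split}
|\Pi_2|&\le\Lambda (R')^{2N}<\varrho,\\
\Pi_1(0,\dot z)&\le\tfrac12-2<-1,\\
\Pi_1(\pm1,\dot z)&\ge R^{2N}\Phi_1(\pm1,0)-\tfrac12-2>1 .
\end{split}
\label{eq:box}
\end{align}
Choose $E$ such that $\nu E$ exceeds $|z|$ along all these motions.
Then ${\dot e=z-\nu e}$ carries $[-E,E]$ into its interior.
So~\eqref{eq:horse} holds in the coordinates $(z,\dot z,e)$ with ${\mathcal C=[-\varrho,\varrho]\times[-E,E]}$, and Lemma~\ref{lem:real} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:small}}
\label{app:small}

\begin{proof}
Set ${z=\dot e+\kappa e}$, ${\eta=A+B-\kappa+\xi\kappa^2}$ and ${\zeta=\kappa(B-\kappa+\xi\kappa^2)}$.
Then:
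\begin{equation*}
p(\partial)e=\xi\ddot z+(1-\xi\kappa)\dot z+\eta z-\zeta e .
\end{equation*}
At ${\xi=0}$, the assumptions ${A>0}$ and ${A+2B>2\kappa}$ say that ${|\zeta|<\kappa\eta}$.
Fix ${E>1/\kappa}$ such that ${\eta-|\zeta|E}$ is bounded below by a positive constant for all small ${\xi\ge0}$.

{\em Part (iii).}
Without lag, \eqref{eq:diff} holds with ${\ps=(s+\kappa)(s+\gamma)}$ and reads:
\begin{equation*}
\dot z=-(1-\alpha)(\eta z-\zeta e)-\alpha\gamma z,\qquad\dot e=z-\kappa e .
\end{equation*}
Hence ${\max\{|z|,|e|/E\}}$ decays exponentially, at a rate of at least ${\min\{\gamma,\ \eta-|\zeta|E,\ \kappa-1/E\}}$.

For ${\xi>0}$, we use the fast time $t/\xi$, denote its derivative by a prime, and write ${x=(z,z')}$.
Then ${e'=\xi(z-\kappa e)}$, and the nominal and filtered modes have the vector fields:
\begin{equation}
f_0=(z',\,-z'+\xi\psi),\qquad f_1=(z',\,-2\theta z'-\theta^2z),
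\label{eq:fields}
\end{equation}
where ${\psi=\kappa z'-\eta z+\zeta e}$.
Along the orbit of $f_1$ from $(1,0)$, at fast time ${t\ge0}$:
\begin{equation}
z=(1+\theta t){\rm e}^{-\theta t},\quad z+z'=\big(1-\theta(\theta-1)t\big){\rm e}^{-\theta t}.
\label{eq:arc}
\end{equation}
Both are less than $1$ for ${t>0}$.
If ${\theta\le1}$, then ${z+z'>0}$.
If ${\theta>1}$, the minimum of ${z+z'}$ is $-R_0(\theta)$, attained at ${t_1=1/(\theta-1)}$.

{\em Part (i).}
Let $\mathcal D$ be the closed convex hull of this orbit and its negative.
It is compact and forward invariant under $f_1$, and its interior contains ${(-1,1)\times\{0\}}$.
Since ${\theta<\theta_{\rm cr}}$, on $\mathcal D$ we have ${|z|\le1}$ and ${|z+z'|\le1}$, with ${|z+z'|=1}$ only at $\pm(1,0)$.

We claim that ${{\bf n}\cdot f_0\le0}$ for small $\xi$, whenever ${|e|\le E}$ and $\bf n$ is an outward unit normal of $\mathcal D$ at a boundary point $x$.
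By~\eqref{eq:fields}:
\begin{align}
{\bf n}\cdot f_0&={\bf n}\cdot\big((z+z',0)-x\big)+{\bf n}_2\,\xi\psi\label{eq:n1}\\
&={\bf n}\cdot f_1+{\bf n}_2\big(\theta^2z+(2\theta-1)z'+\xi\psi\big).\label{eq:n2}
\end{align}
The first term in each line is nonpositive, by convexity and by invariance respectively.
There is an open neighborhood $\mathcal U$ of $(1,0)$, independent of small $\xi$, on which ${\psi<0}$ and the last bracket in~\eqref{eq:n2} is positive.
On $\mathcal U$, the claim follows from~\eqref{eq:n1} if ${{\bf n}_2\ge0}$ and from~\eqref{eq:n2} if ${{\bf n}_2<0}$.
The set $-\mathcal U$ is handled by symmetry.
At all other boundary points, ${(z+z',0)}$ lies in a fixed compact subset of ${\rm int}\,\mathcal D$.
The first term of~\eqref{eq:n1} is then below a negative constant and dominates the second for small $\xi$.
This proves the claim.

By Nagumo's condition, $\mathcal D$ is invariant under ${x'=(1-\alpha)f_0+\alpha f_1}$ for every measurable $\alpha$ and every input ${|e|\le E}$.
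Since ${|z|\le1<\kappa E}$ on $\mathcal D$, the set ${\mathcal D\times[-E,E]}$ is invariant under~\eqref{eq:diff}.
By scaling, all solutions of~\eqref{eq:diff} are bounded.

With the input $e$ set to zero, the planar system is~\eqref{eq:switch} with ${q_0=s^2+(1-\xi\kappa)s+\xi\eta}$ and ${q_1=(s+\theta)^2}$.
Its half-turn gain satisfies ${R<1}$.
Indeed, if ${R>0}$, the solution in Lemma~\ref{lem:switch}(iii) runs within $\mathcal D$ from $(1,0)$ to $(-R,0)$.
At its end ${(z+z')'=R\sigma_{\rm II}>0}$, so just before the end ${-1\le z+z'<-R}$.

Now take a solution of~\eqref{eq:diff}.
From any time $t_0$ onward, split $x$ into the free response and the response to the input $e$ from the zero state.
The former tends to zero by Lemma~\ref{lem:switch}(i), and the latter stays in ${(\sup_{t\ge t_0}|e|/E)\,\mathcal D}$.
Consequently:
\begin{equation*}
\limsup|e|\le\frac1\kappa\limsup|z|\le\frac1{\kappa E}\limsup|e| .
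\end{equation*}
As ${\kappa E>1}$ and $e$ is bounded, we obtain ${e\to0}$ and then ${x\to0}$.

{\em Part (ii).}
In fast time, after rescaling $\beta_0$ and $f$, equation~\eqref{eq:dev} differs by $O(\xi)$ on bounded sets from~\eqref{eq:planar} with ${q_0=s^2+s}$ and ${q_1=(s+\theta)^2}$.
We repeat the construction of Appendix~\ref{app:exact} for this limiting pair.
The fold $\Phi$ exists because ${\max_iq_i>0}$ on $(-\infty,0]$ for ${\theta>1}$, while the solution from $(1,0)$ is constant.
As its duration grows, the flow of mode $0$ tends to the projection ${(z,z')\mapsto(z+z',0)}$.

Follow mode $1$ for time $t_1$ and then apply this projection.
By~\eqref{eq:arc}, the point $(1,0)$ goes to ${(-R_0(\theta),0)}$.
The point $(0,1)$ goes to zero, since its orbit has ${z+z'=(1-(\theta-1)t){\rm e}^{-\theta t}}$.
The resulting map is ${L={\rm diag}(-R_0(\theta),0)}$ with ${R_0(\theta)>1}$.
So~\eqref{eq:lozi} satisfies the strict inequalities~\eqref{eq:box} for large $N$.
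They persist when each projection is replaced by a sufficiently long phase of mode $0$.
Fix such durations and the corresponding $\beta_0$ and $f$.

Choose $E'$ such that ${\kappa E'-1}$ exceeds $|z|$ along all these limiting motions.
While ${|e|\le E'}$, Gronwall's inequality keeps the solutions of~\eqref{eq:dev} within $O(\xi)$ of the limiting ones.
For small $\xi$ they therefore satisfy ${|z|<\kappa E'}$, so $e$ moves strictly inward at $\pm E'$.
Thus~\eqref{eq:horse} holds in the coordinates $(z,z',e)$ with ${\mathcal C=[-\varrho,\varrho]\times[-E',E']}$.
The gains are plant stable for small $\xi$, and Lemma~\ref{lem:real} completes the proof.
\end{proof}

\end{document}
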